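# Sharp Batch Decompositions of High-Dimensional Random Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum number $\tau_k$ of batches into which $n$ independent data points can be split, if each point may be similar to at most $k-1$ others in its batch. Let $\Delta$ bound the expected number of points similar to any given point. For every similarity rule whose similarity sets have small overlaps, and for $\Delta$ larger than every power of $\log n$, we prove that $\tau_1\le(1+o(1))\Delta/(2\log\Delta)$, together with the sharp bound for $k=O(\log\Delta)$. We prove matching lower bounds for geometric data. In particular, the random geometric graph on the sphere with edge probability $p=n^{-\alpha}$, $0<\alpha<1$, has chromatic number $(1+o(1))np/(2\log np)$ once the dimension exceeds a constant multiple of $\log n$. The same theorem answers a question of Kang and McDiarmid on improper colourings of sparse random graphs.

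**Key words:** Random datasets; Batch decompositions; High-dimensional random geometric graphs; Chromatic number; Martingale method; Relative entropy.

**AMS Subject Classification:** 05C80, 05C15, 60D05.

## 1 Introduction

A training set is usually processed in batches, and a batch made of near copies of one point teaches the model little. Ganesan [11] therefore asked how few batches suffice when the similarity inside each batch is restricted. For random data of fixed dimension, he showed that the minimum $\tau_k$ has order $\Delta/k$, where $\Delta$ measures the size of the largest similarity set. Thus $\tau_1$ is the chromatic number of a random geometric graph, and $\tau_k$ is its $(k-1)$-improper chromatic number. Finer results in fixed dimension are due to McDiarmid and Müller [18] and to Kang, Müller and Sereni [13].

Images and genetic data have many features, and the constants in [11] depend on the dimension $d$. In this paper we determine $\tau_k$ asymptotically in high dimension. If $k/\log\Delta\to\kappa$, the answer is
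$$\tau_k=(1+o(1))\frac{\Delta}{\psi\log\Delta},\qquad\text{where }\psi>\kappa\text{ solves }\ \psi-\kappa-\kappa\log\frac{\psi}{\kappa}=2, \tag{1.1}$$
and $\psi=2$ when $\kappa=0$. So the tradeoff found in [11] changes its form: relaxing the constraint gains nothing to first order until $k$ has order $\log\Delta$.

The upper bound in (1.1) is our main result (Theorem 1). It uses no geometry and no symmetry, and the data need not be identically distributed. Theorem 2 gives the matching lower bound for the sphere and for the model of [11].

We make two remarks on earlier work.

*Remark 1*: For the binomial random graph $G(n,p)$, the chromatic number was found by Bollobás [4] and Łuczak [16]. Kang and McDiarmid [12] found the improper chromatic number for constant $p$. For $p\to0$ they proved the lower bound in (1.1) and asked whether it is tight. They noted that their method extends to $p=n^{-o(1)}$ and left smaller $p$ open. Corollary 1 settles that range.

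On the sphere, the clique number was studied in [9]. As far as we know, the chromatic number of the sparse graph in growing dimension was available only through couplings with $G(n,p)$. The coupling of Bangachev and Bresler [2] needs $d\ge np\cdot\mathrm{polylog}(n)$, and they show that no such coupling exists for $d$ much smaller than $np$.

*Remark 2*: Deterministic graphs of maximum degree $\Delta$ can be coloured with $(1+o(1))\Delta/\log\Delta$ colours if they are triangle-free [19] or have small codegrees [5]. The latter result extends the independent set theorem of [7]. Theorem 1 shows that randomness in the vertices alone gains the remaining factor two.

The proof builds one random batch greedily. Its last points are twice as predictable as its average point, and this is where greedy methods lose the factor two. However, the batch can also be described backwards. Averaging the two descriptions shows that it can be hidden among far fewer random points than the greedy order suggests. We then show that the union of many such batches is almost an independent sample.

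In the next section we define the model, prove the general upper bound and then treat geometric data. Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $W_j$ | $j$th data point |
| $B(x)$ | set of points similar to $x$ |
| $\nu$ | sum of the laws of the data points |
| $\Delta$ | upper bound for $\nu(B(x))$ |
| $L$ | $\log n$ |
| $\tau_k$ | minimum size of a $k$-good decomposition |
| $N_{sim}(k)$ | maximum size of a $k$-good batch |
| $\Gamma(v)$ | neighbourhood of $v$ in a finite graph |
| $\pi_d$ | volume of the unit ball in $\mathbb R^d$ |

## 2 Random Datasets

Let $W_1,\dots,W_n$ be independent random elements of a measurable space with a symmetric measurable relation $\sim$, called *similarity*. The space, the relation and the laws may depend on $n$. Put
$$B(x):=\{y:y\sim x\},\qquad \nu:=\sum_{j=1}^n\mathbb P(W_j\in\cdot),\qquad L:=\log n .$$
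Limits are taken as $n\to\infty$, constants do not depend on $n$, and inequalities are asserted for large $n$. We write "whp" for "with probability tending to one".

**Definition 1.** A set of data points is a *$k$-good batch* if each of its points is similar to at most $k-1$ of the others. We write $\tau_k$ for the minimum size of a partition of the dataset into $k$-good batches, and $N_{sim}(k)$ for the maximum size of a $k$-good batch. The same terms apply to the vertices of a graph, with adjacency as similarity.

For uncorrupted data these are the quantities of [11]. Throughout, $\Delta\le n$, $\Delta\to\infty$, $k\ge1$ and $k/\log\Delta\to\kappa\in[0,\infty)$. With $\psi$ as in (1.1) and $0\log0=0$, set
$$a:=\psi-\kappa,\qquad b:=\kappa/\psi,\qquad \beta:=1-b,\qquad H:=\beta+b\log b .$$
Then $a=\beta\psi\ge2$, $0<H\le\beta$ and $H\psi=2$.

**Theorem 1.** *Suppose that, for every $x$,*
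$$\nu(B(x))\le\Delta\qquad\text{and}\qquad \nu\big\{y:\nu(B(x)\cap B(y))>\Delta L^{-40}\big\}\le\Delta^{1-a}L^{-40}. \tag{2.1}$$
*For every $\varepsilon>0$ there is $c>0$ such that whp all but at most $n\exp(-\Delta^c)$ of the data points can be split into at most $(1+\varepsilon)\Delta/(\psi\log\Delta)$ batches, each $k$-good. In particular, if*
$$\log\Delta/\log\log n\longrightarrow\infty, \tag{2.2}$$
*then whp $\tau_k\le(1+o(1))\Delta/(\psi\log\Delta)$.*

*Remark 3*: For $k=1$, the second condition says that the expected number of data points whose similarity set substantially overlaps $B(x)$ is a little less than $1/\Delta$. This is where randomness enters. If its right side could be replaced by $1$, the theorem would apply to deterministic graphs of girth five, for which the factor two is a well-known open problem. We have not optimized the exponent $40$, and the proof does not give an efficient algorithm.

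*Example*: Join each pair $i\ne j$ independently with probability $p_{ij}=p_{ji}\le L^{-41}$, where $\sum_jp_{ij}\le\Delta$ for all $i$. To view this graph as a dataset, let $W_i=(i,(U_{ij})_j)$, with the $U_{ij}$ independent and uniform on $[0,1)$. Declare $(i,u)\sim(j,u')$ if $i\neq j$ and $(u_j+u'_i)\bmod1<p_{ij}$.

Then $\nu(B(x))\le\Delta$. Points with labels $i\ne i'$ have overlap $\sum_jp_{ij}p_{i'j}\le\Delta L^{-41}$. If $x$ has label $i$, then $L^{41}\nu(B(x)\cap B(W_i))$ is a sum of independent variables in $[0,1]$, with mean at most $\Delta$. By Lemma 1(i) below, it exceeds $\Delta L$ with probability at most $e^{-\Delta L/4}$. So (2.1) holds.

**Corollary 1.** *(a) Under (2.2), every graph in the Example has chromatic number at most $(1+o(1))\Delta/(2\log\Delta)$ whp.*

*(b) If $p\le L^{-41}$ and $\Delta=np\to\infty$, then (1.1) holds whp for $G(n,p)$.*

*Proof*: Part (a) is Theorem 1 with $k=1$. The lower bound in (b) is Lemma 13 of [12]. For the upper bound, the probability that some set of $s\le n\Delta^{-4}$ vertices spans at least $2s$ edges is at most $\sum_s(es\Delta^2/n)^s=o(1)$. Hence whp four further batches suffice for the points omitted in Theorem 1. ∎

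We collect the standard tools in one lemma.

**Lemma 1.** *(i) If $V$ is a sum of independent variables in $[0,1]$ and $\mathbb EV\le m$, then $\mathbb P(V\ge(1+\gamma)m)\le e^{-\min(\gamma,\gamma^2)m/3}$ for $\gamma>0$. Also $\mathbb P(V\le\mathbb EV/2)\le e^{-\mathbb EV/8}$.*

*(ii) Relative entropy $\mathrm{KL}(\cdot\,\|\,\mu)$ is nonnegative, convex and obeys the chain rule. If $\mu$ is a product measure, it is at least the sum of the relative entropies of the marginals.*

*(iii) Let $D\to\infty$. A graph of maximum degree at most $D$, in which any two distinct vertices have at most $D/\log^{32}D$ common neighbours, has chromatic number at most $(1+o(1))D/\log D$.*

Part (i) is Chernoff's bound, part (ii) can be found in [8], and part (iii) is Theorem 1.4 of [5] with $s=2$. We use (iii) only for a small remainder.

The next three lemmas concern a finite graph. Let $C_0$ be a constant, and let $T\to\infty$ with $T\le C_0L$. Let $G$ be a graph on $[N]=\{1,\dots,N\}$ of maximum degree at most $D$, where $N,D\le n^{C_0}$. Call $u$ and $v$ *twins* if $u=v$ or $|\Gamma(u)\cap\Gamma(v)|>DL^{-10}$. Assume that
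$$\text{every vertex has at most }De^{-\beta T}L^{-20}\text{ twins.} \tag{2.3}$$
In particular $D\ge e^{\beta T}L^{20}$. Put $\rho:=T/D$, and let $e_r$ be the number of edges inside $[r]$. All error terms are uniform in $G$, in its labelling and in $r$.

We first construct a single batch. We use a martingale weight process of the kind in Martinsson and Steiner [17], and we track codegrees as in [7].

**Lemma 2.** *There is a random set $I\subset[N]$ with the following properties.*

*(i) $\mathbb P(v\in I)=\rho$ for every $v$.*

*(ii) For every $v$ and $U\subset\Gamma(v)$, the event $E(U):=\{|I\cap U|\le b(\rho|U|+T^{3/4})\}$ satisfies*
$$\mathbb P(E(U)\mid v\in I)=1-o(1),\qquad \mathbb P(E(U))\le\exp(-H\rho|U|+T^{3/4}).$$

*(iii) For every $r$, the relative entropy of $I\cap[r]$ with respect to $\mathrm{Bernoulli}(\rho)^r$ is at most $H\rho^2e_r+4\rho r$.*

*Proof of Lemma 2*: Start with weights $w_0(v)=\rho$. At step $i=1,\dots,N$, put $i$ into $I$ with conditional probability $\alpha_i:=w_{i-1}(i)$, and let $\xi_i$ be the indicator of $i\in I$. Call step $i$ *active* if all earlier steps are active and
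$$\sum_{u\in\Gamma(v)\cap[i]}\alpha_u\le\rho|\Gamma(v)\cap[i]|+1,\qquad \sum_{u\in\Gamma(v)\cap\Gamma(v')\cap[i]}\alpha_u\le L^{-8} \tag{2.4}$$
for all $v$ and all non-twins $v,v'$. This is decided before $\xi_i$ is drawn. At an active step, multiply the weight of every neighbour $v>i$ of $i$ by
$$\phi_i:=\frac{1-\beta\xi_i}{1-\beta\alpha_i}.$$
No other changes are made.

By induction and (2.4), every weight is at most
$$\rho\exp\big(\beta(T+1)(1+2L^{-18})\big)\le3\rho e^{\beta T}\le L^{-18}.$$
By (2.3), the twins of any vertex also have total weight at most $L^{-18}$. Each $\phi_i$ has conditional mean one, so each weight is a martingale. This proves (i).

We next bound sums of weights from above. Let $s:=\lceil L^3\rceil$, and let $u_1,\dots,u_s$ be pairwise non-twins. If step $j$ changes $m$ of their weights, it multiplies the product of these $s$ weights by $\phi_j^m$. The conditional mean of this factor is one for $m\le1$. For $m\ge2$ it is at most $e^{2m\alpha_j}\le\exp(4\binom m2\alpha_j)$. By (2.4), these last exponents sum over $j$ to at most $2s^2L^{-8}=o(1)$. The product, discounted by these exponentials, is a supermartingale, so
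$$\mathbb E\prod_{l=1}^s w_i(u_l)\le2\rho^s .$$

Fix $U\subset[N]$ and let $Y:=\sum_{u\in U}w_i(u)$. Sum the product over all ordered $s$-tuples of pairwise non-twins in $U$. Choosing the entries one at a time shows that the sum is at least $(Y-sL^{-18})_+^s$. Markov's inequality now gives
$$\mathbb P\Big(\sum_{u\in U}w_i(u)>(1+L^{-3/2})\rho|U|+L^{-14}\Big)\le e^{-L^{3/2}/2}. \tag{2.5}$$
Apply this for all $i$ to the sets $\Gamma(v)\cap[i]$, and to the sets $\Gamma(v)\cap\Gamma(v')$ with $v,v'$ non-twins. We obtain an event $E_{good}$, of probability $1-n^{-\omega(1)}$, on which all steps are active and each set of the second kind always has weight at most $L^{-8}$.

For the first estimate in (ii), define $w'_i(u)$ as $w_i(u)$ but with the factor $\phi_v$ omitted. The proof of (2.5) applies equally to $w'$. Now condition on $v\in I$, and consider the probability that $u\in U$ is chosen given the earlier steps. As long as the steps are active, this equals
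$$\frac{b\,w'_N(u)}{1-\beta\alpha_u}\quad\text{if }u<v,\qquad\qquad \frac{b\,w'_N(u)}{1-\beta\alpha_v}\quad\text{if }u>v .$$
The first formula is Bayes' rule, since for $i<v$ the weight $w_i(v)$ is the conditional probability of $v\in I$.

Since $\rho\ge n^{-C_0}$, with conditional probability $1-o(1)$ these numbers sum to at most $b(\rho|U|+2)$. Stop the count just before their sum would exceed this value. The stopped count minus its compensator has variance at most $b(T+2)$. Chebyshev's inequality gives the claim for $b>0$, and for $b=0$ the stopped count vanishes.

For the second estimate in (ii), we first show that
$$\mathbb P\Big(\sum_{u\in U}\alpha_u<\rho|U|-2\Big)\le e^{-\beta T}. \tag{2.6}$$
Let $\delta:=L^{-3}$, and define $\tilde w$ by replacing every factor $\phi_i$ in $w$ with $(1+\delta\alpha_i)\phi_i$. By (2.4), $w\le\tilde w\le(1+O(L^{-2}))w$. Let $J_i$ be the total $\tilde w_{i-1}$-weight of the vertices of $U$ that are updated at step $i$. The increment of $\sum_{u\in U}\tilde w_i(u)$ at that step is at least
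$$\Xi_i:=J_i\big[(\beta+\delta)\alpha_i(1-\xi_i)-\beta\xi_i\big].$$
Suppose that $J_i\le2L^{-8}$ and put $z:=L^2J_i$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{-L^2\Xi_i}$ is at most $1-\alpha_iz(\delta-2\alpha_i-2z)\le1$. So the sum of $\Xi_i$ over such steps is at least $-1$, except with probability $e^{-L^2}$.

On $E_{good}$, we can have $J_i>2L^{-8}$ only if $i$ is a twin of $v$. These steps have $\Xi_i\ge0$ unless a twin of $v$ lies in $I$, which has probability at most $TL^{-20}e^{-\beta T}$. Outside these exceptional events, $\sum_{u\in U}\tilde w_N(u)\ge\rho|U|-1$. As $w_N(u)=\alpha_u$, we get (2.6).

The variable $b^{|I\cap U|}\exp(\beta\sum_{u\in U}\alpha_u)$, with $0^0=1$, is the final value of a supermartingale started at one. On $E(U)$ its first factor is at least $\exp(b\log b\,(\rho|U|+T^{3/4}))$. By (2.6) and $|b\log b|\le1/e$,
$$\mathbb P(E(U))\le\exp(-H\rho|U|+T^{3/4}/e+2)+e^{-\beta T}.$$
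This proves (ii), because $H\rho|U|\le\beta T$.

Finally, by the chain rule, the relative entropy in (iii) is at most $\sum_{v\le r}\big(\mathbb E[\alpha_v\log(\alpha_v/\rho)]+2\rho\big)$. The conditional mean of $\phi_u\log\phi_u$ is
$$\frac{\alpha_ub\log b}{1-\beta\alpha_u}-\log(1-\beta\alpha_u)\le\frac{H\alpha_u}{1-\beta\alpha_u}.$$
The martingale property and (2.4) therefore give
$$\mathbb E\Big[\alpha_v\log\frac{\alpha_v}\rho\Big]\le\mathbb E\Big[\alpha_v\sum_{u\in\Gamma(v)\cap[v],\ u\text{ active}}\frac{H\alpha_u}{1-\beta\alpha_u}\Big]\le\rho\big(H\rho|\Gamma(v)\cap[v]|+2\big).$$
Summing over $v\le r$ proves (iii). ∎

We now hide the batch among decoys. Fix $\eta>0$ and put
$$\lambda:=\lceil e^{(1+\eta)HT/2}\rceil,\qquad q:=\lceil T^{-1/2}/\rho\rceil,\qquad\sigma:=q\rho .$$
Then $\sigma\to0$ and $\sigma T\to\infty$. Take $q$ independent copies of $I$. Let the *symbol* $Z_v\in\{0,1\}^q$ record which copies contain $v$, and let $|Z_v|$ be their number. Each $Z_v$ has law $\mu:=\mathrm{Bernoulli}(\rho)^q$.

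Independently for each $v$, form a list $V_v$ of $\lambda$ symbols. It contains $Z_v$ in a uniformly random position, and independent *decoys* of law $\mu$ elsewhere. Define
$$h_v:=\mathbb E\,\mathrm{KL}\big(\mathbb P(Z_v\in\cdot\mid V_1,\dots,V_{v-1})\,\big\|\,\mu\big).$$

**Lemma 3.** *Uniformly in $1\le r\le N$, we have $\sum_{v\le r}h_v=o(\sigma Tr)$.*

*Remark 4*: The factor $1/2$ in the definition of $\lambda$ is the source of the factor two in Theorem 1. Planting a set in noise and summing over overlaps comes from work on the spread lemma [1, 20]. Averaging two orders resembles time sharing in Slepian–Wolf coding [8].

*Proof of Lemma 3*: For $S\subset[r]$, let $F_S$ be the density of $(Z_v)_{v\in S}$ with respect to $\mu^S$, and let $F:=F_{[r]}$. Densities are evaluated at $Z$ unless we are integrating them. We claim that, for every $A\subset[r]$,
$$\sum_{v\in A}h_v\le r\log2+\mathbb E\max_{A\subset S\subset[r]}\big(\log F_S-|S\setminus A|\log\lambda\big). \tag{2.7}$$

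Let $\Phi$ be the joint density of $(Z_v)_{v\in A}$ and $(V_v)_{v\in[r]\setminus A}$ with respect to the corresponding power of $\mu$. Reveal the lists first, and then the symbols in $A$ in increasing order. A list can be simulated from its symbol, so the chain rule and convexity give $\sum_{v\in A}h_v\le\mathbb E\log\Phi$.

The density $\Phi$ is the average of $F$ over all ways of selecting one entry from each list. Group the selections by the set of vertices at which the true symbol is used, and integrate out the decoys. This gives
$$\mathbb E(\Phi\mid Z)\le\sum_{A\subset S\subset[r]}\lambda^{-|S\setminus A|}F_S .$$
Jensen's inequality now proves (2.7).

To bound $F_S$, take any total order $\prec$ on $[r]$, and let $U_v$ be the set of neighbours of $v$ in $[r]$ that precede it. For $1\le c\le q$ put
$$\gamma_{v,c}:=1+\exp(H\rho|U_v|-T^{3/4})\,\mathbf 1\{E(U_v)\text{ holds in copy }c\}.$$
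This depends only on symbols preceding $v$, and $\rho\gamma_{v,c}\le1/2$. Let $\ell_v$ be the density of $\bigotimes_c\mathrm{Bernoulli}(\rho\gamma_{v,c})$ with respect to $\mu$. Thus
$$\log\ell_v=\sum_{c:Z_v(c)=1}\log\gamma_{v,c}+\sum_{c:Z_v(c)=0}\log\frac{1-\rho\gamma_{v,c}}{1-\rho}.$$
The terms of the second sum lie between $-2\rho\gamma_{v,c}$ and $0$. By Lemma 2(ii), $\mathbb E\gamma_{v,c}\le2$, and given $Z_v(c)=1$ the indicator equals one with probability $1-o(1)$. Hence
$$\log\ell_v\le|Z_v|(H\rho|U_v|+1),\qquad \mathbb E\log\ell_v\ge\sigma\big(H\rho|U_v|-o(T)\big). \tag{2.8}$$

For fixed $S$, the function $F_S\prod_{v\in[r]\setminus S}\ell_v$ integrates to one. To see this, integrate the coordinates outside $S$ in reverse $\prec$-order. Its ratio to $F$ therefore has expectation at most one, and the expected logarithm of the largest of these $2^r$ ratios is at most $r\log2$. So the variable
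$$R_\prec:=\max_{S\subset[r]}\Big(\log F_S-\sum_{v\in S}\log\ell_v\Big)$$
satisfies
$$\mathbb ER_\prec\le r\log2+\mathbb E\log F-\sum_{v\le r}\mathbb E\log\ell_v\le o(\sigma Tr). \tag{2.9}$$
The last step uses (2.8), the bound $\mathbb E\log F\le\sigma(H\rho e_r+4r)$ from Lemma 2(iii), and the identity $\sum_v|U_v|=e_r$, which holds for every order.

Fix an integer $K\ge4/\eta$. By Lemma 1(i) and $D\ge L^{20}$, there is a partition of $[N]$ into $K$ classes such that every vertex has at most $2D/K$ neighbours in each class. Let $A$ be the intersection of one class with $[r]$. Consider two orders that both begin with $A$. The first continues through $[r]\setminus A$ in increasing order, and the second in decreasing order.

For $v\in A$, both orders have $|U_v|\le2D/K$. For $v\notin A$, the two values of $|U_v|$ add up to at most $D+2D/K$. By (2.8), the average of the two values of $\log\ell_v$ is then at most
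$$|Z_v|\big(\tfrac12HT(1+2/K)+1\big)\le|Z_v|\log\lambda .$$
Let $\bar R$ be the average of the two variables $R_\prec$. The maximum in (2.7) is therefore at most
$$\bar R+\Big(\frac{2T}K+1\Big)\sum_{v\in A}|Z_v|+\log\lambda\sum_{v\le r}(|Z_v|-1)_+ .$$
Since $\mathbb E(|Z_v|-1)_+\le\sigma^2$, (2.9) gives $\sum_{v\in A}h_v\le2\sigma T|A|/K+o(\sigma Tr)$. Summing over the classes gives $\sum_{v\le r}h_v\le(2/K+o(1))\sigma Tr$, and $K$ is arbitrarily large. ∎

Next we merge many batches. Put $M:=\lceil e^{\eta T}\rceil$ and $Q:=\lceil\lambda T\rceil$. A *binomial set of density $\theta$* contains each vertex independently with probability $\theta$. The coupling below follows the idea of Poisson approximation by compensators [6].

**Lemma 4.** *Suppose that $MQ\rho\le1$ and $k>b(T+T^{3/4})$. There are random sets $\mathcal R\subset\mathcal S\subset[N]$ such that $\mathcal S$ is binomial of density $1-(1-M\rho)^Q$, the set $\mathcal S\setminus\mathcal R$ can always be split into at most $MQ$ batches that are $k$-good, and*
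$$\max_v\mathbb P(v\in\mathcal R)=o(MQ\rho).$$

*Proof of Lemma 4*: A *block* consists of $Q$ independent copies $Z^1,\dots,Z^Q$ of the sequence $Z$, together with $\lambda-1$ independent decoys at each vertex. Let $\mathcal M_v$ be the unordered multiset of its $Q+\lambda-1$ symbols at $v$. Put
$$g_{v,j}:=\rho^{-1}\,\mathbb P\big(Z^j_v(1)=1\mid\mathcal M_1,\dots,\mathcal M_{v-1},Z_v^1,\dots,Z_v^{j-1}\big).$$
Then $\mathbb Eg_{v,j}=1$.

The conditioning variables are determined by the lists formed from $Z^j$ and the decoys before $v$, together with the other sequences $Z^{j'}$. Those sequences are independent of $Z^j$ and of the decoys. By Lemma 1(ii) and the symmetry of the $q$ coordinates,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Bernoulli}(\rho g_{v,j})\,\|\,\mathrm{Bernoulli}(\rho)\big)\le h_v/q .$$
This relative entropy is at least $\rho(g\log g-g+1)$ with $g=g_{v,j}$, so $\mathbb E[g_{v,j}\log g_{v,j}]\le h_v/\sigma$.

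Let $\bar g_{v,j}$ be the average of $g_{v,j}$ over $M$ independent blocks. Discarding values above $\sqrt M$ lowers the mean by at most $(h_v/\sigma+1)/\log\sqrt M$, and leaves each term with variance at most $\sqrt M$. Hence
$$\mathbb E(1-\bar g_{v,j})_+\le M^{-1/4}+\frac{2(h_v/\sigma+1)}{\eta T}. \tag{2.10}$$

We generate the multisets of the $M$ blocks vertex by vertex. At vertex $v$, for $j=1,\dots,Q$, draw independently in each block a provisional symbol $Z_v^j$. Use its conditional law given that block's earlier multisets and its earlier provisional symbols at $v$. Then add fresh decoys to form $\mathcal M_v$. This gives the multisets their correct joint law.

Let $E_{v,j}$ be the event that one of the $M$ symbols drawn at stage $(v,j)$ has first coordinate one. Given the entire past of the construction, its probability is at least
$$1-e^{-M\rho\bar g_{v,j}}\ge M\rho\min(\bar g_{v,j},1)-(M\rho)^2 .$$
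Using extra randomness, define an event $E'_{v,j}$ that has conditional probability exactly $M\rho$ and overlaps $E_{v,j}$ as much as possible. These new events do not affect later draws. They are independent, because their conditional probabilities are constant. So
$$\mathcal S:=\{v:E'_{v,j}\text{ occurs for some }j\}$$
has the required law. Moreover,
$$\mathbb P(E'_{v,j}\setminus E_{v,j})\le M\rho\big(\mathbb E(1-\bar g_{v,j})_++M\rho\big). \tag{2.11}$$

Now draw each complete block afresh from its conditional law given its multisets. The first coordinates of the resulting sequences give $MQ$ copies of $I$. If $E_{v,j}$ occurred, then either $v$ belongs to one of these copies, or a decoy at $v$ has first coordinate one. The latter has probability at most $M\lambda\rho\le MQ\rho/T$.

From each copy delete the vertices with at least $k$ neighbours in that copy. What remains is $k$-good. By Lemma 2(ii), the probability that $v$ is deleted from some copy is $o(MQ\rho)$. Let $\mathcal R$ be the part of $\mathcal S$ not covered by the resulting sets. Lemma 3, (2.10) and (2.11) give
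$$\sum_{v\le r}\mathbb P(v\in\mathcal R)\le\varepsilon_nMQ\rho\,r\qquad\text{for every }r, \tag{2.12}$$
where $\varepsilon_n\to0$ does not depend on the labelling of $G$.

It remains to pass from averages to individual vertices. Given a probability vector $(\omega_v)$, label the vertices in decreasing order of $\omega_v$. Summation by parts in (2.12) gives $\sum_v\omega_v\mathbb P(v\in\mathcal R)\le\varepsilon_nMQ\rho$. The joint laws of $(\mathcal S,\mathcal R)$ with the required marginal and decomposition property form a compact convex set. By the minimax theorem, one of them has $\mathbb P(v\in\mathcal R)\le\varepsilon_nMQ\rho$ for every $v$. ∎

*Proof of Theorem 1*: It suffices to obtain a factor $1+O(\varepsilon)$, where $1/\varepsilon\ge4$ is an integer. Set $T:=(1-\varepsilon)\psi\log\Delta$, and define $\eta>0$ by $(1-\varepsilon)(1+\eta+\eta\psi)=1-\varepsilon/2$. Then $e^{\beta T}\le\Delta^a$ and $k>b(T+T^{3/4})$. Since $H\psi=2$,
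$$\Delta_0:=MQT=\Delta^{1-\varepsilon/2+o(1)} .$$

We first pass to a finite graph. Take $J:=\lceil n^{a+1}\rceil$ independent copies of each $W_i$. Let $G$ be the similarity graph of these $N=nJ$ points, and put $D:=(1+\varepsilon)J\Delta$. Call two vertices *close* if they are the same vertex, or if their values $x,y$ satisfy $\nu(B(x)\cap B(y))>\Delta L^{-40}$. Condition on one or two vertices and apply (2.1) and Lemma 1(i). A union bound shows that whp:

- all degrees are at most $D$;
- two vertices that are not close have at most $2DL^{-40}$ common neighbours;
- each vertex is close to at most $2D\Delta^{-a}L^{-40}$ vertices.

Fix such a $G$. It satisfies (2.3), and $MQ\rho=\Delta_0/D\le1$.

The dataset is obtained by choosing one copy of each $W_i$ uniformly at random. Assign its points independently and uniformly to $1/\varepsilon$ parts. We treat each part separately. Take
$$R:=\lceil\varepsilon(1+\varepsilon)^2\Delta/\Delta_0\rceil$$
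independent pairs $(\mathcal S_l,\mathcal R_l)$ from Lemma 4, and let $\mathcal S$ and $\mathcal R$ now denote their unions. Then $\mathcal S$ is binomial, of density $\theta\le R\Delta_0/D\le\Delta/D$.

The set $\mathcal S$ contains a copy of $W_i$ with probability at least $1-e^{-\varepsilon(1+\varepsilon)}\ge\varepsilon$. These events are independent for different $i$, and the copies are treated symmetrically. So we may couple the part to be a subset of $\mathcal S$. The set $\mathcal S\setminus\mathcal R$ needs at most
$$RMQ=(1+o(1))\varepsilon(1+\varepsilon)^2\Delta/T \tag{2.13}$$
batches.

To treat $\mathcal R$, let $j:=\lceil\Delta/\log^{35}\Delta\rceil$. Discard a vertex $v\in\mathcal S$ if any of the following holds.

1. It has more than $\varepsilon^2\Delta$ neighbours in $\mathcal R$.
2. It has at least $j$ common neighbours in $\mathcal S$ with some $u\in\mathcal S$ that is not close to it.
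3. It is close to at least $\Delta^{1/4}$ other vertices of $\mathcal S$.
4. There are at least $\Delta^{1/4}$ disjoint pairs of distinct close vertices in $\mathcal S\setminus\{v\}$, each pair meeting $\Gamma(v)$.

We bound the probabilities of these events conditionally on $v\in\mathcal S_l$.

For event 1, all the sets $\mathcal S_{l'}\cap\Gamma(v)$ have size at most $2\Delta_0$, except with probability $Re^{-\Delta_0/3}$. The variables $\min(|\mathcal R_{l'}\cap\Gamma(v)|,2\Delta_0)$, $l'\ne l$, are independent with means $o(\Delta_0)$. By Lemma 1(i), their sum exceeds $\varepsilon^2\Delta/2$ with probability at most $\exp(-\varepsilon^2\Delta/(24\Delta_0))$.

For event 2, put $m_u:=\theta|\Gamma(u)\cap\Gamma(v)|$. For $u$ not close to $v$ we have $m_u\le2\Delta L^{-40}=o(j)$. Summing over these $u$ bounds the probability by
$$\sum_u\theta\,\frac{m_u^j}{j!}\le2^{-j}\sum_u\theta m_u\le2^{-j}\Delta^2 .$$

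For events 3 and 4, the expected number of other vertices of $\mathcal S$ close to a given vertex is at most $1/\Delta$, since $a\ge2$. So the expected number of pairs of the kind in event 4 is at most one. Each of the two events therefore has probability at most $1/\lceil\Delta^{1/4}\rceil!$.

Since $\sum_{v,l}\mathbb P(v\in\mathcal S_l)\le n$, the expected number of discarded vertices is at most $n\exp(-\Delta^{\varepsilon/3})$.

Let $\mathcal C$ be the set of retained vertices that are close to another retained vertex. For retained $v$, take a maximal family of disjoint retained pairs of the kind in event 4. Every vertex of $\mathcal C\cap\Gamma(v)$ is close to $v$ or to a member of one of these pairs. Hence $\mathcal C$ induces a graph of maximum degree $O(\sqrt\Delta)$ and needs $O(\sqrt\Delta)$ batches.

The other retained vertices of $\mathcal R$ induce a graph with degrees at most $\varepsilon^2\Delta$ and codegrees below $j$. By Lemma 1(iii), they need at most $2\varepsilon^2\Delta/\log\Delta$ batches.

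Adding these counts to (2.13) and summing over the $1/\varepsilon$ parts gives $(1+O(\varepsilon))\Delta/(\psi\log\Delta)$ batches. By Markov's inequality, whp at most $n\exp(-\Delta^{\varepsilon/4})$ points are discarded. Under (2.2) this number is less than one. ∎

Our final result shows that Theorem 1 is sharp for geometric data.

**Theorem 2.** *There is a constant $C=C(\kappa)$ with the following property. Consider either of these models.*

*(a) The $W_j$ are uniform on the unit sphere of $\mathbb R^d$, and $x\sim y$ if $\langle x,y\rangle\ge t$. With $p:=\mathbb P(W_1\sim W_2)$ and $\Delta:=np$, assume that*
$$p\le(\log n)^{-C},\qquad d\ge C\,\frac{(\log n)^2}{\log(1/p)} .$$

*(b) As in [11], $W_j=(X_j,Y_j)$ are identically distributed, $X_j\in\mathbb R^d$ has density $f\le\epsilon_{up}$, and $Y_j$ is an independent category whose largest probability is $p_{up}$. Two points are similar if their categories agree and their continuous parts are at distance less than $r_n$. Put $\Delta:=np_{up}\epsilon_{up}\pi_dr_n^d$. Assume that $f\ge(1-o(1))\epsilon_{up}$ on a cube $S_0$ of side $\ell$, that $\ell/(dr_n)\to\infty$, and that*
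$$d\ge C(\log\Delta+\log\log n).$$

*Then (2.1) holds, and whp $\tau_k\ge(1-o(1))\Delta/(\psi\log\Delta)$. Consequently, under (2.2), the formula (1.1) holds whp. In model (a), even without (2.2), whp $N_{sim}(k)=(1+o(1))\psi p^{-1}\log\Delta$.*

*Remark 5*: Under (2.2), the dimension condition in (b) asks only for $d$ to exceed a constant multiple of $\log\Delta$. This is best possible up to a factor $\log\log\Delta$. To see this, take uniform data in the unit cube, one category, $r_n=d^{-2}$ and $\log\Delta\sim4d\log d$.

By Klartag's theorem [14], there is a lattice with minimum distance $(1+2/d)r_n$ and with $\varphi\ge cd^2/(\pi_dr_n^d)$ points per unit volume. Divide space into cubic cells of side $h=r_nd^{-3/2}$, so that $nh^d\ge\sqrt\Delta$. Take $\lceil4n/\varphi\rceil$ independent uniform translates of the lattice. By Lemma 1(i), whp every cell meeting the unit cube holds at most $2nh^d$ data points and is hit by at least that many translates. Let each translate remove one remaining point from every nonempty cell that it hits. The points removed by one translate are pairwise dissimilar. Hence $\tau_1=O(\Delta/d^2)=o(\Delta/\log\Delta)$.

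For the lower bound we use a continuous form of the argument of Kleitman and Winston [15].

**Lemma 5.** *Let the $W_j$ have common law $P$, let $p\to0$ and let $\Delta=np$. Suppose that*
$$\iint_{x\sim y}g(x)g(y)\,dP(x)\,dP(y)\ge(1-o(1))\,p\Big(\int g\,dP\Big)^2 \tag{2.14}$$
*uniformly over measurable $0\le g\le1$ with $\int g\,dP\ge\Delta^{-a-1}$. Then whp $N_{sim}(k)\le(1+o(1))\psi p^{-1}\log\Delta$.*

*Proof of Lemma 5*: Fix $0<\varepsilon<1/a$. If $\kappa=0$, redefine $b:=\varepsilon/4$ and $\beta:=1-b$ for this proof. Put
$$m:=\lceil(1+\varepsilon)\psi p^{-1}\log\Delta\rceil,\qquad p':=(1-\varepsilon/4)p,\qquad z:=1-\beta p',\qquad u_0:=z^m .$$
Then $u_0\ge\Delta^{-a-1}$. Let $e(x_1,\dots,x_j)$ count the similar pairs among $x_1,\dots,x_j$, and define
$$\Psi_j(u):=\sup\Big\{\int b^{e(x_1,\dots,x_j)}\prod_{i\le j}g(x_i)\,dP^j\ :\ 0\le g\le1,\ \int g\,dP\le u\Big\}.$$
We prove by induction on $j$ that
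$$\Psi_j(u)\le z^{\binom j2}(u+u_0z^{-j})^j . \tag{2.15}$$
This is clear for $j=0$, and also for $u\le u_0$, where $\Psi_j(u)\le u_0^j$.

Suppose that $g$ has mass $u'\in(u_0,u]$. By (2.14), the set of $x$ with $\int_{B(x)}g\,dP\ge p'u'$ has $g$-mass at least $\varepsilon pu_0/8$. For any smaller $h>0$, split off from $g$ a piece of mass $h$ supported on this set. If one coordinate $x$ uses that piece, the other coordinates are weighted by $g(1-\beta\mathbf 1_{B(x)})$, whose mass is at most $zu$. Hence
$$\Psi_j(u)\le\max\big\{u_0^j,\ \Psi_j(u-h)+jh\Psi_{j-1}(zu)\big\}.$$
Insert the induction hypothesis, iterate and let $h\to0$. This gives
$$\Psi_j(u)\le u_0^j+z^{\binom j2}\int_{u_0}^uj(s+u_0z^{-j})^{j-1}\,ds,$$
which implies (2.15).

In particular $\mathbb E\,b^{e(W_1,\dots,W_m)}\le2^mz^{\binom m2}$. A $k$-good batch of size $m$ has at most $km/2$ similar pairs, and $\binom nm\le\Delta^m$. So the expected number of such batches is at most
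$$\exp\Big(m\log\Delta\Big[1+\frac\kappa2\log\frac1b-\frac{\beta\psi}2(1+\varepsilon)\Big(1-\frac\varepsilon4\Big)+o(1)\Big]\Big).$$
For $\kappa>0$ we have $\beta\psi=2+\kappa\log(1/b)$, and for $\kappa=0$ we have $\beta\psi=2(1-\varepsilon/4)$. In both cases the bracket tends to a negative constant. ∎

*Proof of Theorem 2(a)*: Since $\tau_k\ge n/N_{sim}(k)$, it suffices to verify (2.1) and (2.14). The lower bound for $N_{sim}(k)$ then follows by taking the largest batch in Theorem 1.

As $p\ge1/n$, we have $d\ge CL$. The standard cap bound $p\le e^{-dt^2/2}$ gives $t\le1/4$ for large $C$, and $p\to0$ gives $t\sqrt d\to\infty$. A coordinate of a uniform point has density $c_d(1-s^2)^{(d-3)/2}$, with $c_d\sim\sqrt{d/2\pi}$. Integrating over $[t,2t]$ gives $p\ge e^{-3dt^2}$, that is,
$$dt^2\ge\tfrac13\log(1/p). \tag{2.16}$$

If $\langle x,y\rangle\le1/2$, then $B(x)\cap B(y)$ lies in the cap about $(x+y)/|x+y|$ with threshold $2t/\sqrt3$. Rescaling $s$ by $2/\sqrt3$ shows that this cap has measure at most
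$$2e^{-(d-3)t^2/6}p\le2p^{1+1/19}\le pL^{-40}.$$
The set of $y$ with $\langle x,y\rangle>1/2$ has $\nu$-measure at most $ne^{-d/8}\le\Delta^{1-a}L^{-40}$. This proves (2.1).

For (2.14), put $u:=\int g\,dP$ and $A:=(a+1)L$, so that $u\ge e^{-A}$. Expand $g=\sum_jg_j$ in spherical harmonics. By the Funk–Hecke formula, the left side of (2.14) is $\sum_j\lambda_j\|g_j\|_2^2$, with $\lambda_0=p$. We show that the negative terms total $o(pu^2)$.

By Rodrigues' formula, $\lambda_j$ for $j\ge1$ is a positive multiple of the Gegenbauer polynomial $C^{(d/2)}_{j-1}(t)$. The monic three-term recurrence for these polynomials has coefficients
$$\frac{i(i+d-1)}{(2i+d)(2i+d-2)}\le\frac id .$$
So the zeros of $C_{j-1}^{(d/2)}$ are at most $2\sqrt{j/d}$, and $\lambda_j\ge0$ for $j\le j_0:=dt^2/4$. By (2.16), $j_0\ge\frac1{12}\log(1/p)$.

The dimension of the space of harmonics of degree $j$ increases with $j$, and is at least $(d/j)^j$ for $j\ge2$. The squared Hilbert–Schmidt norm of the kernel $\mathbf 1\{x\sim y\}$ is $p$. Hence $|\lambda_j|\le\sqrt p\,(j/d)^{j/2}$ for $j\ge2$. Beckner's hypercontractive inequality [3] states that $\sum_jz^j\|g_j\|_2^2\le\|g\|_{1+z}^2$ for $0\le z\le1$. Here the right side is at most $u^{2/(1+z)}\le u^2e^{2zA}$.

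For $j_0<j\le j_1:=\lfloor e^{-24}d\rfloor$, take $z=e^{12}\sqrt{j/d}$. Since $j_0d\ge CL^2/12$, we have $2zA\le j$ when $C$ is large. Therefore
$$\sum_{j_0<j\le j_1}|\lambda_j|\,\|g_j\|_2^2\le\sqrt p\,u^2\sum_{j>j_0}e^{-11j}\le2p^{17/12}u^2 .$$
For $j>j_1$, monotonicity of the dimensions gives $|\lambda_j|\le e^{-12j_1}$. Also $\sum_j\|g_j\|_2^2\le u\le u^2e^A$. As $d\ge CL$, these degrees contribute at most $n^{-2}u^2=o(pu^2)$. This proves (2.14). ∎

*Proof of Theorem 2(b)*: Clearly $\nu(B(x))\le\Delta$, and points of different categories have disjoint similarity sets. Two balls of radius $r_n$ whose centres are at least $r_n/2$ apart intersect inside a ball of radius $r_n\sqrt{15/16}$. So their overlap is at most $(15/16)^{d/2}\Delta\le\Delta L^{-40}$. The points of one category within distance $r_n/2$ of a given point have $\nu$-measure at most $2^{-d}\Delta\le\Delta^{1-a}L^{-40}$. This proves (2.1).

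For the lower bound, keep the points of a most likely category that lie in $S_0$, and thin them so that they are uniform there. Put $p:=\pi_dr_n^d/\ell^d$. Whp their number $n'$ satisfies $n'p\sim\Delta$. Conditionally on $n'$, it suffices to check (2.14) for the uniform law on $S_0$.

Embed $S_0$ in a torus of side $\ell+2r_n$. The Fourier coefficients of the indicator of a ball, divided by the zeroth one, have the form $(d/2)!\,(2/s)^{d/2}J_{d/2}(s)$, where $J_{d/2}$ is the Bessel function. This is nonnegative for $s\le d/2$. For larger $s$ it is at least $-e^{-d/7}$, by $|J_{d/2}|\le1$ and Stirling's formula. This estimate is familiar from the theory of high-dimensional fluids [10].

By Parseval's identity, with $u:=\int g\,dP$, the left side of (2.14) is at least
$$p\Big[\Big(\frac{\ell}{\ell+2r_n}\Big)^du^2-e^{-d/7}u\Big].$$
This is $(1-o(1))pu^2$ for $u\ge\Delta^{-a-2}$ and large $C$. Lemma 5 now gives $\tau_k\ge(1-o(1))n'p/(\psi\log\Delta)$ whp, which completes the proof. ∎
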